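# The Price of Ill-conditioning in Hankel Structured Newton-like Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel Structured Newton-Like Descent (HSNLD) recovers a rank-$r$ Hankel matrix from corrupted samples at a rate independent of the condition number $\kappa$. Its guarantee, however, requires $m\gtrsim\mu^2r^2\kappa^4\log n$ samples and an outlier fraction $\alpha\lesssim1/(\mu r\kappa^2)$. We determine how far these conditions can be relaxed. For square matrices with $\kappa\ge r$, the limits are
$$m\asymp\mu r\kappa^2\log n\qquad\text{and}\qquad\alpha\asymp 1/(\mu r\kappa).$$
Beyond either limit we construct real signals on which no iterate ever approaches the true matrix, whatever the step sizes. The obstruction is that the iteration cannot change the signs of eigenvalues. We also give an open set of complex data on which a single outlier traps the method. Finally, we prove a matching recovery guarantee.

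## 1 Introduction

Sums of a few exponentials arise in spectroscopy, array processing, system identification and time series analysis. Such a signal $x=(x_0,\dots,x_{n-1})$ gives a low-rank Hankel matrix
$$X_\star=\mathcal Hx=(x_{i+j})_{0\le i<n_1,\ 0\le j<n_2},\qquad n=n_1+n_2-1 .$$
Robust Hankel recovery asks for $X_\star$, given some entries of $f=x+s$, where $s$ is sparse. Write $\sigma_1^\star\ge\dots\ge\sigma_r^\star>0$ for the nonzero singular values of $X_\star$. The condition number $\kappa=\sigma_1^\star/\sigma_r^\star$ is large when some sources are weak or close together.

Cai, Huang, Lu and You [1] designed HSNLD for this regime. Their preconditioner removes $\kappa$ from the iteration count, but high powers of $\kappa$ remain in the conditions on samples and outliers. One may hope that these come only from the analysis, since an iteration can succeed from outside its proven basin of attraction. We show that half of each exponent can be removed and that the other half cannot.

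### 1.1 Assumptions

We use the model of [1].

**Assumption 1 (sampling).** A batch consists of $m\le n$ independent uniform indices $t_1,\dots,t_m$, and $p=m/n$. A repeated index counts as separate observations. *Resampling* means that the initialization and each iteration use independent batches. *Full observation* means that each index is observed once and $p=1$.

**Assumption 2 (incoherence).** The singular vectors of $X_\star$ satisfy
$$\|U_\star\|_{2,\infty}^2,\ \|V_\star\|_{2,\infty}^2\le\nu:=\mu c_sr/n,\qquad c_s=\max\{n/n_1,n/n_2\}.$$

**Assumption 3 (sparsity).** The vector $s$ is fixed, $\|s\|_0\le\alpha n$, and each batch contains at most $\alpha m$ corrupted samples. We take $\alpha m$ to be an integer.

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm, the largest row norm and the largest entry modulus. The pseudoinverse of $X$ is $X^+$, and its Hermitian dilation is $\underline X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. For symmetric $X$, the number of positive eigenvalues is $n_+(X)$. For a projector $P$, put $P^\perp=I-P$.

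The matrix $A_t=\mathcal He_t$ indicates the $t$-th antidiagonal, which has $\varsigma_t$ entries. The mean of $X$ over this antidiagonal is $\langle X\rangle_t$. In the square case $N=n_1=n_2$. The letters $c,C$ denote positive constants that may change between occurrences.

### 1.3 Related work and contributions

The guarantee in [1] requires $m\gtrsim c_s^2\mu^2r^2\kappa^4\log n$ and $\alpha\lesssim1/(c_s\mu r\kappa^2)$. Its initialization also requires $\alpha\lesssim1/(c_s\mu r^{3/2}\kappa)$. The preconditioner comes from scaled gradient descent [2], for which $O((n_1+n_2)r\kappa^2)$ Gaussian measurements are now known to suffice [8].

Powers of $\kappa$ also appear in the guarantees for other factorized Hankel methods [3, 4, 5], and in the nearly rank-optimal analysis of hard thresholding in [6]. The stagewise method SAP [7] needs only $m\gtrsim c_s^2\mu^2r^3\log^2n$ and $\alpha\lesssim1/(c_s\mu r)$. Any lower bound in $\kappa$ must therefore come from the method and not from the recovery problem.

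The closest lower bound is due to Cai, Lu and You [9]. In unstructured matrix completion, they show that the spectral estimator needs a sampling rate of order $\mu r\kappa^2/n$ to enter the neighborhood used in their local analysis. That result concerns the starting point and leaves open whether later iterations recover.

Our contributions are the following.

1. **Lower bounds for the whole trajectory.** HSNLD can fail at every iteration when $\alpha\gtrsim1/(\mu r\kappa)$ or $m\lesssim\mu r\kappa^2\log n$. The same holds without the preconditioner.
2. **A stable failure.** When $\kappa\asymp n$, one outlier traps HSNLD on an open set of complex data.
3. **A matching guarantee.** For $\kappa\ge r$, it replaces $\mu^2r^2\kappa^4$ by $\mu r\kappa^2$ in the sample size and $\kappa^2$ by $\kappa$ in the outlier condition.

Several ingredients have precedents. Eigenvalue-sign obstructions are known for linear networks started at the identity [10, 11], and comb signals are classical [16]. Frequency localization of top eigenvectors appears for random Toeplitz matrices in [12]. Our use of a small random perturbation to study near-maximizers is in the spirit of [13]. The guarantee uses a Neumann series with moment bounds as in [14], and the thresholding comparison of [15].

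## 2 The method and the hard signals

**Initialization.** Discard the set $S_0$ of $\alpha m$ samples with the largest $|f_{t_j}|$, breaking ties by index, and put
$$M_0=\frac1p\sum_{j\notin S_0}f_{t_j}A_{t_j},\qquad X_0=\mathcal P(\mathrm{SVD}_r M_0).$$
Here $\mathcal P(X)=DXD'$, where $D,D'$ are diagonal with $D_{ii}=\min\{1,\beta/\|X_{i,:}\|_2\}$ and $D'_{jj}=\min\{1,\beta/\|X_{:,j}\|_2\}$. The radius $\beta$ is a parameter.

**Iterative updates.** Given $X_k=L_kR_k^*$, discard the set $S$ of $\lceil\gamma_k\alpha m\rceil$ samples with the largest weighted residuals $\sqrt{\varsigma_{t_j}}\,|\langle X_k\rangle_{t_j}-f_{t_j}|$. Put
$$G_k=X_k-\sum_t\langle X_k\rangle_tA_t+\frac1p\sum_{j\notin S}\big(\langle X_k\rangle_{t_j}-f_{t_j}\big)A_{t_j}.$$
HSNLD replaces the factors by $L_k-\eta G_kR_k(R_k^*R_k)^{-1}$ and $R_k-\eta G_k^*L_k(L_k^*L_k)^{-1}$, and then rescales their rows. Since $X_k^+=R_k(R_k^*R_k)^{-1}(L_k^*L_k)^{-1}L_k^*$, the product obeys
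$$X_{k+1}=\mathcal P\big((X_k-\eta G_k)\,X_k^+\,(X_k-\eta G_k)\big).\tag{1}$$

**The hard signals.** Let $n_1=n_2=N=qK$ with $q$ odd, and let $r=r_0q$ with $r_0\in\{2,3\}$. Assume $\mu\ge50$, $\mu r\le N$ and $\kappa\ge10$. Set $T=10N/(\mu r)$ and $\rho=e^{-1/T}$. The signal vanishes except at the *teeth* $t=qh+q-1$, $0\le h\le2K-2$, where it equals
$$y_h=\rho^h+\tau\sum_{l=0}^{r_0-2}\big((-1)^l\rho\big)^{2K-2-h}.\tag{2}$$
A strong component decays from the left end, and one or two weak components decay from the right end. Lemma 1 below chooses $\tau\asymp1/\kappa$ so that $X_\star$ has rank $r$, is $\mu$-incoherent and has condition number exactly $\kappa$.

## 3 Theoretical results

The lower bounds rest on a conservation law.

**Proposition 1.** *Let $f$ be real and $n_1=n_2$. Suppose $X_\star$ is real, $\sigma_r(M_0)>\sigma_{r+1}(M_0)$, and $n_+(\mathrm{SVD}_rM_0)<n_+(X_\star)$. Then, for any step sizes, thresholds, radii and later batches,*
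$$\|X_k-X_\star\|\ge\sigma_r^\star\qquad\text{for every }k\ge0.\tag{3}$$

The next theorem is the guarantee that the lower bounds will match. All proofs are in Section 4.

**Theorem 1.** *Fix $b_0\ge1$ and $b_1\ge1.01$. Take $\gamma_k\in[1+1/b_0,2]$, $\beta=b_1\sqrt\nu\,\sigma_1^\star$ and $\eta\in(0,2/3]$. Suppose*
$$m\ge C\mu c_sr(\kappa^2+c_sr)\log n,\qquad\alpha\le\frac{c}{\mu c_sr(\kappa+r)},$$
*where $c,C$ depend only on $b_0,b_1$. With resampling, outside an event of probability $O((k_0+1)n^{-2})$, Assumptions 1–3 imply*
$$\|X_k-X_\star\|\le0.01\,(1-0.6\eta)^k\sigma_r^\star\qquad(0\le k\le k_0).$$
*Under full observation this holds deterministically for all $k$, with no condition on $m$.*

The step size cannot be raised to $1$. With $\eta=1$, $\alpha=0$ and full observation, (1) exchanges $(1+\varepsilon)X_\star$ and $X_\star/(1+\varepsilon)$ for small $\varepsilon$.

### 3.1 Full observation

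**Theorem 2.** *Let $x$ be the signal (2) with $r_0=2$, and suppose*
$$\frac{C}{\mu r\kappa}\le\alpha\le\frac c{\mu r}.$$
*Let $s\ge0$ be supported on the first $\alpha n$ teeth. Under full observation, HSNLD with parameter $\alpha$ satisfies (3).*

The case $s=0$ is included, so guarding against that many outliers can itself ruin recovery from clean data.

Proposition 1 uses exact symmetry. The next example has the same scaling $\alpha\asymp1/\kappa$ and survives complex perturbations.

**Theorem 3.** *There is an absolute constant $\theta>0$ such that the following holds for all large $N$. Let $\tau=\theta/N$ and $x_t=1+\tau(-1-N^{-2})^t$, so that $r=2$, $\mu\le2$ and $\kappa\asymp n$. Obtain $f^\circ$ from $x$ by replacing $x_0$ with $-0.9$.*

*For every $f$ in a neighborhood of $f^\circ$ in $\mathbb C^n$, fully observed HSNLD with $\alpha=1/n$, $\gamma_k\le2$, $\eta\in(0,2/3]$ and $\beta\ge1.1\sqrt N$ satisfies*
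$$\big\|X_k-(\mathbf 1\mathbf 1^\top-1.9\,e_0e_0^\top)\big\|_\infty\le N^{-0.8}\qquad\text{for every }k\ge0 .$$

The radius prescribed in Theorem 1 and in [1] is allowed here. The output at $t=0$ stays near the outlier $-0.9$, although $x_0\approx1$.

### 3.2 Partial observation

**Theorem 4.** *Let $x$ be the signal (2) with $r_0=3$, $\mu\ge500\log n$ and $\mu r\le\sqrt n$. Let $s=0$ and $\alpha=0$. If*
$$\mu r\log^{10}n\le m\le\min\{n,\ c\,\mu r\kappa^2\log n\},$$
*then (3) holds with probability $1-o(1)$ as $n\to\infty$, with or without resampling.*

For example, take $r=3$, $\mu\asymp\log n$ and $\kappa=n^{1/4}$. HSNLD fails with $c\sqrt n\log^2n$ samples per batch and succeeds with $C\sqrt n\log^2n$. The requirement of SAP is polylogarithmic.

**Remark 1.** Theorems 2 and 4 also apply to unpreconditioned gradient descent on the factors, the iteration underlying [3, 4]. With real eigenvectors, the spectral factors satisfy $R_0=L_0\Sigma$ for a diagonal sign matrix $\Sigma$. For symmetric $G$, the relation $R=L\Sigma$ is preserved by
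$$L\leftarrow L-\eta\big(GR+\lambda L(L^\top L-R^\top R)\big),\qquad R\leftarrow R-\eta\big(GL+\lambda R(R^\top R-L^\top L)\big),$$
and by clipping the rows of both factors at a common radius. Every iterate therefore has the form $L\Sigma L^\top$.

## 4 Proofs

### 4.1 Technical lemmas

Besides standard concentration and eigenvalue inequalities, we use three published results.

- **(F1)** [17] Let $Z=\sup_\theta|\sum_jY_{j,\theta}|$. Suppose the summands are i.i.d. in $j$, centered and bounded by $b$, with total variance at most $v$ for each $\theta$. Then $Z\le2\mathbb EZ+C\sqrt{vu}+Cbu$ with probability at least $1-e^{-u}$.
- **(F2)** [18] Suppose $M$ vectors $z^{(l)}$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $a$. For independent random signs, $\mathbb E\max_l\sum_j\epsilon_jz^{(l)}_j\ge c\min\{a\sqrt{\log M},a^2\}$.
- **(F3)** [19] Suppose the spectra of Hermitian $H_1,H_2$ are at distance at least $D$. Then the ordered eigenvalues of $\begin{pmatrix}H_1&E\\E^*&H_2\end{pmatrix}$ and $H_1\oplus H_2$ differ by at most $\|E\|^2/D$.

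Let $J$ be the $q\times q$ exchange matrix, which has ones on its main antidiagonal. It has $(q+1)/2$ eigenvalues $1$ and $(q-1)/2$ eigenvalues $-1$. Put $v=(\rho^i)_{0\le i<K}$ and $u=v/\|v\|_2$.

**Lemma 1.** *For some $\tau\in[1/(2\kappa),2/\kappa]$, the signal (2) has rank $r$, is $\mu$-incoherent and has condition number $\kappa$. Moreover, suppose $f$ is real and $M_0=B_0\otimes J$. If $\sigma_{r_0}(B_0)>\sigma_{r_0+1}(B_0)$ and $\mathrm{SVD}_{r_0}B_0$ has a negative eigenvalue, then (3) holds.*

*Proof.* Grouping indices by their residues modulo $q$ gives $X_\star=\mathcal Hy\otimes J$, where
$$\mathcal Hy=vv^\top+\tau\sum_lv_lv_l^\top,\qquad (v_l)_i=((-1)^l\rho)^{K-1-i}.$$
We have $T\ge10$ and $K/T\ge\mu/5\ge10$. Hence $0.49T\le\|v\|_2^2\le0.6T$, $|v^\top v_l|\le K\rho^{K-1}\le0.002\|v\|_2^2$, and $|v_0^\top v_1|\le1$.

The Gram matrix of the normalized vectors thus has spectrum in $[3/4,5/4]$. This gives rank $r$ and $\|U_\star\|_{2,\infty}^2\le4/\|v\|_2^2\le10/T=\nu$. The condition number lies in $[3/(5\tau),5/(3\tau)]$, and continuity gives the required $\tau$.

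Finally, $n_+(X_\star)=r_0(q+1)/2$. A negative eigenvalue of $B_0$ contributes only $(q-1)/2$ positive eigenvalues to $B_0\otimes J$, so Proposition 1 applies. ∎

**Lemma 2.** *Let $X'$ have column and row projectors $P,Q$. Let $X=X'+\Delta$ have projectors $P_X,Q_X$, and write $G=\Delta+\Xi$. Then*
$$(X-\eta G)X^+(X-\eta G)-X'=\mathcal L\Delta+\eta\mathcal R,$$
*where $\mathcal L\Delta=(1-\eta)(\Delta-P\Delta Q)+(1-2\eta)P\Delta Q$ and*
$$\mathcal R=-P_X\Xi-\Xi Q_X-(P_X-P)\Delta-\Delta(Q_X-Q)+P^\perp\Delta X^+\Delta Q^\perp+\eta(\Delta+\Xi Q_X)X^+(\Delta+P_X\Xi).$$

*Proof.* The product equals $X-\eta(P_XG+GQ_X)+\eta^2GX^+G$. Now use $X^+=Q_XX^+P_X$, the identity $P\Delta+\Delta Q=\Delta+P\Delta Q-P^\perp\Delta Q^\perp$, and
$$P^\perp\Delta Q^\perp=P^\perp XX^+XQ^\perp=P^\perp\Delta X^+\Delta Q^\perp.\tag{4}$$
∎

For $\eta\le2/3$ we have $|1-2\eta|\le1-\eta$.

### 4.2 Proof of Proposition 1

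The matrix $\mathrm{SVD}_rM_0$ is unique, real and symmetric. On real symmetric matrices $\mathcal P$ has the form $X\mapsto DXD$. If $X_k$ is real symmetric, so is $G_k$, and (1) reads $X_{k+1}=YX_k^+Y^\top$ for a real matrix $Y$.

Neither pseudoinversion nor a map $X\mapsto YXY^\top$ can increase $n_+$. So with $a=n_+(X_\star)$, the $a$-th largest eigenvalue of every $X_k$ is nonpositive. That of $X_\star$ is at least $\sigma_r^\star$, and Weyl's inequality gives (3). ∎

### 4.3 Proof of Theorem 1 (recovery guarantee)

Fix a small $\epsilon>0$. Constants below do not depend on $\epsilon$. The hypotheses can be written as
$$\alpha n\nu(\kappa+r)\le\epsilon^2,\qquad\nu(\kappa^2+c_sr)\log n/p\le\epsilon^2 .$$
Let $P,Q$ be the projectors of $X_\star$. Define
$$\|A\|_\flat=\max\{\|A\|,\ \nu^{-1/2}\|A\|_{2,\infty},\ \nu^{-1/2}\|A^*\|_{2,\infty}\},\qquad[\![\Delta]\!]=\min_{\Delta=A+Z}\big(\|A\|_\flat+\|Z\|_F\big).$$
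Then $\|\Delta\|\le[\![\Delta]\!]\le\|\Delta\|_F$ and $\|P\|_\flat,\|Q\|_\flat\le1$. Clearly $\|ABA'\|_\flat\le\|A\|_\flat\|B\|\|A'\|_\flat$. Expanding two decompositions then gives
$$[\![\Delta B\Delta']\!]\le[\![\Delta]\!]\,\|B\|\,[\![\Delta']\!].\tag{5}$$

We measure progress by
$$d(\Delta)=\min_{\Delta=A+Z}\big(\|A-PAQ\|_\flat+\|PAQ\|_\flat+\|Z\|_F\big).$$
This norm satisfies $[\![\Delta]\!]\le d(\Delta)\le3[\![\Delta]\!]$ and $d(\mathcal L\Delta)\le(1-\eta)d(\Delta)$.

**Step 1: the projection does not increase $d$.** Let $X=X_\star+A+Z$ have rank $r$, with $\|A\|_\flat+\|Z\|_F\le10^{-3}\sigma_r^\star$. The rows and columns of $Y=X_\star+A$ have norm at most $1.001\sqrt\nu\sigma_1^\star\le0.998\beta$.

Multiplication by $D$ projects each row onto the ball of radius $\beta$. So both $\|DX-Y\|_F$ and $\|X-DX\|_F$ are at most $\|Z\|_F$. Each column $z$ of $X$ satisfies $z=XX^+z$, and therefore $\|(I-D)z\|_2\le0.002\|z\|_2$.

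It follows that a column of $DX$ shortened by $D'$ keeps norm at least $0.998\beta$. It is thus projected onto a ball containing the corresponding column of $Y$. Hence $\|DXD'-Y\|_F\le\|Z\|_F$. All rows and columns of $DXD'$ have norm at most $\beta$.

**Step 2: initialization.** We show that $\|\mathrm{SVD}_rM_0-X_\star\|_\flat\le C\epsilon\sigma_r^\star$. Incoherence gives $\|x\|_\infty\le\nu\sigma_1^\star$. The first row and last column of $X_\star$ contain all of $x$, so $\|x\|_2^2\le2\nu(\sigma_1^\star)^2$.

Order the indices by decreasing $|f_t|$. Let $t^*$ be the first index with a retained sample, and let $j$ be the number of indices before it. Assumption 3 gives $|f_{t^*}|\le\|x\|_\infty$. Chernoff's bound gives $j\le C(\alpha n+\log n/p)$, except with probability $n^{-3}$.

Let $f'$ be $f$ with those first $j$ entries set to zero, and let $j'\le\alpha m$ be the number of discarded copies of $t^*$. Then $E=M_0-X_\star=\sum_{l=0}^m\mathcal Hg_l$, where
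$$g_0=f'-x-\frac{j'}pf_{t^*}e_{t^*},\qquad g_l=\frac1pf'_{t_l}e_{t_l}-\frac1mf'\quad(l\ge1).$$
There are $O(n^2)$ admissible pairs $(j,j')$, so we fix one and take a union bound. Then $g_0$ is deterministic, and the other $g_l$ are independent and centered. The numbers $Y_l=\|g_l\|_1$ satisfy
$$Y_0\le C\epsilon^2\sigma_r^\star,\qquad Y_l\le\frac{2\epsilon^2\sigma_r^\star}{\log n},\qquad\sum_{l\ge1}\mathbb EY_l^2\le\frac{C(\epsilon\sigma_r^\star)^2}{\log n}.$$

For any fixed matrix $F$ we have $\|\underline{\mathcal Hg}\,F\|_{2,\infty}\le\|g\|_1\|F\|_{2,\infty}$. Expand $\|e_i^*\underline E^kF\|_2^{2h}$ multilinearly in the $g_l$. Terms in which some $l\ge1$ occurs exactly once have mean zero. With $\lambda=\log n/(\epsilon\sigma_r^\star)$, the exponential generating function of the remaining terms gives
$$\mathbb E\|e_i^*\underline E^kF\|_2^{2h}\le\|F\|_{2,\infty}^{2h}\frac{(2kh)!}{\lambda^{2kh}}\,e^{\lambda Y_0}\prod_{l\ge1}\mathbb E\big(e^{\lambda Y_l}-\lambda Y_l\big)\le\|F\|_{2,\infty}^{2h}\Big(\frac{2kh}\lambda\Big)^{2kh}n^{C}.$$
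For $k\le\lceil\log n\rceil$, take $h=\lceil\log n/k\rceil$. Markov's inequality gives, except with probability $n^{-6}$,
$$\|\underline E^kF\|_{2,\infty}\le(C\epsilon\sigma_r^\star)^k\|F\|_{2,\infty}.\tag{6}$$
Taking $F=I$ and $k=\lceil\log n\rceil$ gives $\|E\|\le C\epsilon\sigma_r^\star$. Now take $F=\mathrm{diag}(U_\star,V_\star)$. Since $\nu\ge1/n$, the bound on $\|E\|$ covers the larger $k$, so $\|\underline E^kF\|_{2,\infty}\le(C\epsilon\sigma_r^\star)^k\sqrt\nu$ for all $k$. Under full observation, $E=\mathcal Hg_0$ with $\|g_0\|_1\le C\alpha n\nu\sigma_1^\star$, and these bounds are immediate.

Let $\underline{M_0}U=U\Lambda$ collect the $2r$ eigenvalues of largest modulus, so that $\|\Lambda^{-1}\|\le2/\sigma_r^\star$. Then $U=F\Gamma+\underline EU\Lambda^{-1}$ with $\|\Gamma\|\le2$. Iterating gives
$$\underline EU=\sum_{k\ge1}\underline E^kF\Gamma\Lambda^{1-k},\qquad\text{so}\qquad\|\underline EU\|_{2,\infty}\le C\epsilon\sigma_r^\star\sqrt\nu .$$
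The dilation of $\mathrm{SVD}_rM_0-X_\star$ is $\underline EUU^*-\underline{X_\star}(I-UU^*)$. The second term has norm at most $2\|E\|$, and its range lies in that of $F$. This proves the claim.

**Step 3: the projectors.** Fix an iterate $X=X_\star+\Delta$ with $\delta=[\![\Delta]\!]\le C\epsilon\sigma_r^\star$. Put $\Gamma=Q_XQ^\perp=X^+\Delta Q^\perp$. Then
$$Q_X-Q=-QQ_X^\perp Q+Q\Gamma+\Gamma^*Q+\Gamma^*\Gamma,\qquad QQ_X^\perp=-X_\star^+\Delta Q_X^\perp .$$
By (5), $[\![Q_X-Q]\!]\le C\delta/\sigma_r^\star$. The column bound from Step 1 also gives $\|Q_X\|_{2,\infty}\le C\kappa\sqrt\nu$. Hence
$$Q_X=Q'+Q'',\qquad\|Q'\|_\flat\le2,\quad\|Q''\|_F\le C\epsilon,\quad\|Q''\|_\flat\le C\kappa .$$
The same statements hold for $P_X$.

**Step 4: the gradient error.** Let $H_t=A_t/\sqrt{\varsigma_t}$. These matrices are orthonormal, and $\|H_tB\|_F\le\min\{\|B\|_{2,\infty},\|B\|_F/\sqrt{\varsigma_t}\}$. We also have
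$$|\langle H_t,B_1B_2^*\rangle|\le\|B_1\|_F\|B_2\|_{2,\infty},\qquad\sum_t\frac{|\langle H_t,B_1B_2^*\rangle|^2}{\varsigma_t}\le Cc_s\|B_1\|_F^2\|B_2\|_{2,\infty}^2,\tag{7}$$
and likewise with the roles of the two norms exchanged. For the second bound, each antidiagonal mean is at most $\|B_2\|_{2,\infty}$ times an average of row norms of $B_1$. Hardy's inequality handles averages over initial and final segments. Jensen's inequality handles the remaining averages, which have length $\min\{n_1,n_2\}$.

Split $\Delta=(P\Delta+P^\perp\Delta Q')+P^\perp\Delta Q''$, and split $z_t=\langle H_t,\Delta\rangle$ as $z_t'+z_t''$ accordingly. Since $\|\Delta\|_F\le\sqrt{2r}\,\delta$, (7) gives
$$\|z'\|_2^2\le Cr\delta^2,\qquad\|z'\|_\infty^2\le C\nu r\delta^2,\qquad\sum_t|z_t'|^2/\varsigma_t\le Cc_s\nu r\delta^2 .$$
Also $\|z''\|_2\le C\epsilon\delta$. Writing $P^\perp\Delta=A+Z$ optimally gives
$$\|z''\|_\infty\le\|A\|_{2,\infty}\|Q''\|_F+\|Z\|_F\|Q''^*\|_{2,\infty}\le C\kappa\sqrt\nu\,\delta .$$

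Let $\mathcal TM=(P_XM,MQ_X)$. By Step 3, $\|\mathcal TH_t\|_F^2\le C\min\{\kappa^2\nu,\ \nu+1/\varsigma_t\}$. Let $\varrho_j$ be the signed weighted residual of sample $j$, which equals $z_{t_j}$ if the sample is clean. Then $G-\Delta=\Xi_1+\Xi_2$, where
$$\Xi_1=\frac1p\sum_jz_{t_j}H_{t_j}-\sum_tz_tH_t,\qquad\Xi_2=\frac1p\sum_j\chi_jH_{t_j},\qquad \chi_j=\varrho_j1_{j\notin S}-z_{t_j}.$$

The batch is independent of $X$. So $\mathcal T\Xi_1$ is a sum of independent centered vectors of norm at most $C\nu\kappa(\kappa+\sqrt r)\delta/p$, with total variance at most $C\nu(\kappa^2+c_sr)\delta^2/p$. The vector and scalar Bernstein inequalities and the matrix Chernoff bound give, with probability $1-O(n^{-2})$,
$$\|\mathcal T\Xi_1\|_F\le C\epsilon\delta,\qquad\frac1p\sum_j|z''_{t_j}|^2\le C\epsilon^2\delta^2,\qquad\Big\|\frac1p\sum_j(\mathcal TH_{t_j})(\mathcal TH_{t_j})^*\Big\|\le C .$$
Under full observation $\Xi_1=0$, and the other two bounds hold deterministically.

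The set $S$ contains at least $\alpha m/b_0$ clean samples, and their residuals dominate every retained residual. Let $S'$ be the union of $S$ and the corrupted samples, so that $|S'|\le3\alpha m$. Then
$$\frac1p\|\chi\|_2^2\le\frac Cp\sum_{j\in S'}|z_{t_j}|^2\le C(\alpha n\nu r+\epsilon^2)\delta^2\le C\epsilon^2\delta^2 .$$
With the operator bound above, this gives $\|\mathcal T\Xi_2\|_F\le C\epsilon\delta$.

**Step 5: contraction.** Steps 3 and 4, together with (5), show that the remainder in Lemma 2 satisfies $d(\mathcal R)\le C\epsilon\,d(\Delta)$. By Step 1,
$$d(X_{k+1}-X_\star)\le(1-\eta+C\epsilon\eta)\,d(X_k-X_\star).$$
For small $\epsilon$, induction from Step 2 proves the theorem. ∎

### 4.4 Proof of Theorem 2 (outlier lower bound)

Put $a=\alpha n$. With suitable constants in the hypothesis, both $a/T$ and $T/(\kappa a)$ are as small as we wish. The sequence $y_h$ is positive and convex, and $y_a>1/2>y_{2K-2}$. So the initialization discards exactly the first $a$ teeth, and $M_0=B_0\otimes J$.

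Let $\Theta_{ij}=1_{i+j<a}$ and $\Pi=I-uu^\top$. We use three estimates:

- The weak component contributes at most $\tau(T+1)$ to $B_0$ in norm.
- Replacing $\rho^{i+j}$ by $1$ on the discarded antidiagonals costs at most $a^2/T$.
- $\|\Theta-\Pi\Theta\Pi\|\le2\|\Theta u\|_2\le Ca\sqrt{a/T}$.

Together they give
$$\|B_0-(vv^\top-\Pi\Theta\Pi)\|+\|\Theta-\Pi\Theta\Pi\|\le a/20 .$$

Since $\Theta$ is nonnegative, $\sigma_1(\Theta)$ is one of its eigenvalues. Testing on the indicator of the first $a$ coordinates gives
$$\sigma_1(\Theta)^2\ge\frac{(a+1)(2a+1)}6\ge\frac23\|\Theta\|_F^2 .$$
Hence $\sigma_2(\Theta)^2\le\frac13\|\Theta\|_F^2$, and $\sigma_1(\Theta)-\sigma_2(\Theta)\ge a/6$.

Also $\|v\|_2^2\ge2a\ge2\|\Theta\|$. By Weyl's inequality, the two eigenvalues of $B_0$ of largest modulus are within $a/20$ of $\|v\|_2^2$ and $-\sigma_1(\Theta)$. They are strictly separated in modulus from the rest, so Lemma 1 applies. ∎

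### 4.5 Proof of Theorem 3 (stable failure)

Let $X'=\mathbf 1\mathbf 1^\top-1.9e_0e_0^\top$, and write $\mathcal Hf=X'+\mathcal Hw$. For $f$ near $f^\circ$, the last entry of $f$ is strictly the largest in modulus. Moreover, $\|w\|_\infty\le2\tau$, and $|w_t-\tau(-1)^t|\le\tau/4$ for $t\ge1$. Below, $o(1)$ refers to $N\to\infty$ with $\theta$ fixed.

**Step 1: weighted norms.** Put $\omega_0=\omega_{N-1}=N^{0.1}$ and $\omega_i=1$ otherwise. Define
$$\|\Delta\|_\circ=N\max_{i,j}\frac{|\Delta_{ij}|}{\omega_i\omega_j},\qquad\|B\|_\diamond=\max_i\frac1{\omega_i}\max\Big\{\sum_j|B_{ij}|\omega_j,\ \sum_j|B_{ji}|\omega_j\Big\}.$$
For dilations, repeat the weights. The norm $\|\cdot\|_\diamond$ is submultiplicative, and $\|\Delta\|\le\|\Delta\|_\diamond\le C\|\Delta\|_\circ$. Both $\|B\Delta\|_\circ$ and $\|\Delta B\|_\circ$ are at most $\|B\|_\diamond\|\Delta\|_\circ$.

The projector $P$ of $X'$ keeps coordinate $0$ and averages the other coordinates. The nonzero eigenvalues of $X'$ are $N+O(1)$ and $-1.9+o(1)$. Inverting a $2\times2$ matrix shows that the entries of $X'^+$ are $O(1)$ at $(0,0)$, $O(1/N)$ elsewhere in row and column $0$, and $O(1/N^2)$ otherwise. So $P$, $X'^+$, and hence both spectral projectors of $X'$, are bounded in $\|\cdot\|_\diamond$.

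Let $\phi=P^\perp e_{N-1}$ and $M'=X'-\phi\phi^\top$. Then $\mathrm{SVD}_2M'=X'$ and $\|\phi\phi^\top-e_{N-1}e_{N-1}^\top\|_\circ=o(1)$. The resolvents of $\underline{X'}$ and $\underline{M'}$ are therefore bounded in $\|\cdot\|_\diamond$ on the circle $|z|=3/2$. By a Neumann series, a perturbation of small $\circ$-norm $\delta$ changes these resolvents by at most $C\delta$ in $\circ$-norm.

**Step 2: two contour integrals.** The initialization discards the last entry, so $\|M_0-M'\|_\circ\le3\theta$. The dilation of $M_0-\mathrm{SVD}_2M_0$ is $\frac1{2\pi\mathrm i}\oint z(z-\underline{M_0})^{-1}dz$, and the same formula holds for $M'$. Hence
$$\|\mathrm{SVD}_2M_0-X'\|_\circ\le C\theta .$$

Now let $X=X'+\Delta$ have rank two, with $\|\Delta\|_\circ\le\delta$ and $\delta\ge\theta$ small. Integrating the resolvent of $\underline X$ against $1$ and $1/z$ gives
$$\|P_X-P\|_\diamond+\|Q_X-P\|_\diamond\le C\delta,\qquad\|X^+\|_\diamond\le C.\tag{8}$$

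**Step 3: the outlier is not discarded.** Take $\delta=C_*\theta$, with $C_*$ fixed below and $\theta$ small. By (4) and (8), for $1\le i,j\le N-2$ we can write
$$\Delta_{ij}=a_i+b_j+O(\delta^2/N),\qquad|a_i|,|b_j|\le C\delta/N .$$
So for $N/2\le t\le N-3$,
$$\langle\Delta\rangle_t=\frac1{t+1}\sum_{i=1}^{t-1}(a_i+b_i)+O(\delta^2/N)+o(1/N).$$
Consecutive values of this mean differ by at most $\tau/2$, whereas $|w_{t+1}-w_t|\ge3\tau/2$. Hence at least two residuals $\langle\Delta\rangle_t-w_t$ have weighted size at least $c\theta/\sqrt N$.

Every unweighted residual is at most $3\delta N^{-0.8}$. Therefore each discarded index has $\varsigma_t\ge\sqrt N$. An antidiagonal has at most two entries with weight above one. It follows that $|\langle\Delta\rangle_t-w_t|\le4\delta/N$ for $t\in S$.

**Step 4: invariance.** In Lemma 2 we now have
$$\Xi=-\mathcal Hw-\sum_{t\in S}(\langle\Delta\rangle_t-w_t)A_t,\qquad\|\Xi\|_\circ\le C\delta .$$
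The matrix $PA_t$ has at most one unit entry, which lies in row $0$, and its other entries are at most $1/(N-1)$. Thus $\|PA_t\|_\circ=o(N)$, and
$$\|P\Xi\|_\circ+\|\Xi P\|_\circ\le C\theta+o(1).$$
With (8), this gives $\|\mathcal R\|_\circ\le C\theta+C\delta^2$, where $C$ does not depend on $C_*$.

The operator $\mathcal L^k$ has $\circ$-norm at most $C(1-\eta)^k$. Suppose all iterates so far are within $\delta$ of $X'$. Summing the recursion of Lemma 2 shows that the next is within $C\theta+CC_*^2\theta^2$. This is at most $\delta$ if $C_*$ is chosen large and then $\theta$ small.

All these matrices have row and column norms $\sqrt N+o(1)$, so $\mathcal P$ never acts. Finally, $\|\Delta\|_\infty\le\delta N^{-0.8}\le N^{-0.8}$. ∎

### 4.6 Proof of Theorem 4 (sample lower bound)

The sampling noise of the strong component hides both weak components. We show that the top of its spectrum is an isolated pair of eigenvalues with opposite signs. The initialization then selects the signs $(+,+,-)$, while the truth has $(+,+,+)$.

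Let $\xi_h$ count the samples at tooth $h$, and let $B=(\rho^{i+j}\xi_{i+j}/p)_{i,j<K}$. Then $M_0=(B+\tau B')\otimes J$, where $B'$ comes from the weak components. Put
$$\sigma=\sqrt{T/p},\qquad\zeta=\sigma\sqrt{\log n},\qquad g=\sigma/\log^3n,\qquad L=\log^4n,\qquad\ell=\lceil T/L\rceil .$$
The hypotheses give $T\ge\sqrt n$, $\rho^K\le n^{-100}$ and $pT\ge\log^{10}n$. Consequently $1$, $\zeta/L$ and $\zeta^2/T$ are all $o(g)$, and $g=o(\sigma/\sqrt L)$. We write "whp" for probability $1-o(1)$.

Extend $\xi$ to $\mathbb Z$ with period $2K-1$. Its law is shift invariant. Put $w_h=\rho^h(\xi_h/p-1)$ for $h\ge-2\ell$, and $w_h=0$ otherwise. Define
$$W(a)=\sum_hw_h(a*a)_h=\int\overline{\hat w}\,\hat a^2,$$
where hats denote Fourier series and integrals use normalized measure on the circle.

Let $\mathcal V'$ be the space of square-summable sequences supported on $i\ge-\ell$ with $\sum_i\rho^ia_i=0$. Let $\mathcal V\subset\mathcal V'$ consist of those supported on $i\ge0$. Let $\lambda_1^\pm\ge\lambda_2^\pm$ be the two largest eigenvalues of the form $\pm W$ on the real vectors of $\mathcal V$.

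**Lemma 3.** *There is an absolute constant $c_1>0$ such that, whp,*
$$\max\{\lambda_1^+,\lambda_1^-\}\ge c_1\zeta,\qquad|\lambda_1^+-\lambda_1^-|\le g/2,\qquad\lambda_1^\pm-\lambda_2^\pm>g .$$

*Proof.* For a sequence $z$ supported on $h\ge-2\ell$, put $\|z\|_\rho^2=\sum_h\rho^{2h}|z_h|^2$. Suppose $|z_h|\le2(1+|h|/T)$. Then $\sum_hw_hz_h$ is a sum of $m$ i.i.d. centered variables bounded by $C/p$. Its variance is at most $(\|z\|_\rho^2+1)/p$. If $\sum_h\rho^hz_h=0$, the variance is also at least $(\|z\|_\rho^2-1)/p$. The terms $\pm1$ absorb the overlaps between periods.

**Step 1: upper bounds.** By Bernstein's inequality, $\hat w(\omega)$ and $\hat w'(\omega)/T$ have $L^k$ norms at most $C\sigma\sqrt k$ for $2\le k\le pT$. Cover an interval $I$ by intervals of length $1/T$, and integrate the derivative on each. This shows that $\sup_I|\hat w|$ has $L^k$ norm at most $C\sigma\sqrt k\,(1+T|I|)^{1/k}$. Hence
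$$\|\hat w\|_\infty\le C\zeta\ \text{ whp and in mean},\qquad\mathbb E\sup_I|\hat w|=o(\zeta)\ \text{ if }|I|\le2L/\ell .\tag{9}$$

Let $\Lambda^\pm\ge\lambda_1^\pm$ be the top eigenvalue of $\pm W$ on $\mathcal V'$. By shift invariance, $\Lambda^\pm$ has the law of $\rho^{-2\ell}\lambda_1^\pm$. So $\mathbb E(\Lambda^\pm-\lambda_1^\pm)\le C\zeta/L$, and Markov's inequality gives
$$\Lambda^\pm-\lambda_1^\pm\le g/10\quad\text{whp}.\tag{10}$$
Put $\Lambda=\max\{\Lambda^+,\Lambda^-\}$. This is also the supremum of $\operatorname{Re}W(b)$ over complex unit vectors $b\in\mathcal V'$.

**Step 2: the lower bound.** Write $B=\sum_jB_j$ as a sum over samples, so that $\sum_j\mathbb E\|B_j\|^2\le C\sigma^2$. Symmetrization gives
$$2\mathbb E\|B-\mathbb EB\|\ge\mathbb E\Big\|\sum_j\epsilon_jB_j\Big\|-\sigma .$$
Let $u_\omega=(u_ie^{\mathrm ii\omega})_i$. A sample at a tooth $h\in[T,2T]$ has $\operatorname{Re}u_\omega^\top B_ju_\omega=c_h\cos(h\omega)/p$, where $c_h=(h+1)\rho^{2h}/\|v\|_2^2\ge c$.

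Choose $T'=\lfloor T\rfloor$ consecutive teeth in this range. Whp they receive $M\ge pT/2$ samples, at positions $h_j$. Consider the vectors $(\cos(2\pi lh_j/T'))_{j\le M}$ for $1\le l<T'/2$. By orthogonality and Hoeffding's inequality, their squared pairwise distances are whp at least $M/2$. The contraction principle and (F2) now give $\mathbb E\|B-\mathbb EB\|\ge c\zeta$.

The Efron–Stein inequality bounds the variance of this norm by $C\sigma^2$. Also $\mathbb E\|(B-\mathbb EB)u\|_2^2\le C\sigma^2$. So whp the compression of $B-\mathbb EB$ to $u^\perp$ has norm at least $c\zeta$. Passing to infinite sequences changes this by $o(1)$, which proves the first claim.

**Step 3: the two signs are paired.** Let $\lambda=\max\{\lambda_1^+,\lambda_1^-\}$. Suppose $W(a)=\lambda$ for a real unit vector $a\in\mathcal V$; the other sign is identical.

Let $\varphi$ be the Fejér mean of degree $\ell$ of $\operatorname{sgn}(\sin\omega)$. Then $|\varphi|\le1$, and $1-\varphi^2\le C/L$ at distance more than $L/\ell$ from $\{0,\pi\}$. Within that distance, (9) gives $|\hat w|\le\lambda/2$ whp.

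Define $b$ by $\hat b=\mathrm i\varphi\hat a$. It is real and lies in $\mathcal V'$, because convolution preserves the constraint. Moreover,
$$-W(b)\ge\lambda-\int(1-\varphi^2)|\hat w||\hat a|^2\ge\lambda-\frac\lambda2\big(1-\|b\|_2^2\big)-\frac{C\zeta}L .$$
The right side is positive, so $b\ne0$. It is also at least $(\lambda-C\zeta/L)\|b\|_2^2$. Hence $\Lambda^-\ge\lambda-C\zeta/L$. With (10) we obtain
$$\Lambda-\lambda_1^\pm\le g/2\quad\text{whp, for both signs}.\tag{11}$$
This proves the second claim.

**Step 4: localized near-maximizers have large variance.** Let $\omega_j=2\pi j/(2\ell+1)$, and let $I_j$ be the arc of radius $L/\ell$ around $\omega_j$. Call a complex unit vector $b\in\mathcal V'$ *localized* if $\int_{I_j^c}|\hat b|^2\le1/\log n$ for some $j$. Put $V(b)=\|\operatorname{Re}(b*b)\|_\rho^2$.

Let $Z_j$ be the supremum of $|\operatorname{Re}W(b)|$ over the vectors localized at $j$ with $V(b)\le c_2T$. By (9),
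$$\mathbb EZ_j\le\mathbb E\sup_{I_j}|\hat w|+\mathbb E\|\hat w\|_\infty/\log n=o(\zeta).$$
By (F1) and a union bound, whp every $Z_j$ is at most $o(\zeta)+C\sqrt{c_2}\,\zeta$. Fix $c_2$ small enough. Then whp
$$b\text{ localized and }\operatorname{Re}W(b)\ge c_1\zeta/2\quad\Longrightarrow\quad V(b)>c_2T.\tag{12}$$

**Step 5: a small gap gives two distant near-maximizers.** Let $\mathcal E$ be the event that $\Lambda\ge c_1\zeta$, that (11) and (12) hold, and that $\lambda_1^+-\lambda_2^+\le g$. The negative sign is handled by multiplying all vectors below by $\mathrm i$. We claim that on $\mathcal E$ there are unit vectors $b_1,b_2\in\mathcal V'$ with
$$\operatorname{Re}W(b_i)\ge\Lambda-2g,\qquad\|\operatorname{Re}(b_1*b_1-b_2*b_2)\|_\rho^2\ge c_2T/8 .\tag{13}$$

Let $a,a'$ be real orthonormal eigenvectors for $\lambda_1^+,\lambda_2^+$. Every real unit vector in their span has $W\ge\Lambda-2g$.

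Suppose first that $V(a)\le c_2T/4$. Let $D_j(i)=(2\ell+1)^{-1}e^{\mathrm ii\omega_j}1_{|i|\le\ell}$. The transforms $\hat D_j$ are real, and
$$\sum_j\hat D_j^2=1,\qquad\sum_{j:\,\omega\notin I_j}\hat D_j(\omega)^2\le C/L .$$
The pieces $a^{(j)}=D_j*a\in\mathcal V'$ therefore satisfy $\sum_j\|a^{(j)}\|_2^2=1$ and $\sum_jW(a^{(j)})=W(a)$. Those that are not localized after normalization have total squared norm at most $C\log n/L\le1/2$.

The nonnegative numbers $\Lambda\|a^{(j)}\|_2^2-\operatorname{Re}W(a^{(j)})$ sum to at most $g/2$. So some localized normalized piece $b$ has $\operatorname{Re}W(b)\ge\Lambda-g$. By (12), $V(b)>c_2T$, and the pair $(b,a)$ satisfies (13).

Now suppose that $V(a)>c_2T/4$, and put $b=a+\mathrm ia'$. For any sequence $z$, the quantity $\|z*z\|_\rho^2$ is the fourth power of the $L^4$ norm of the Fourier series of $(\rho^iz_i)$. Taking real parts of the coefficients does not increase that norm. Hence $\|b*b\|_\rho^2\ge V(a)$. With $a_\pm=(a\pm a')/\sqrt2$, we have
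$$b*b=(a*a-a'*a')+\mathrm i\,(a_+*a_+-a_-*a_-).$$
So one of the pairs $(a,a')$ and $(a_+,a_-)$ satisfies (13).

**Step 6: such pairs are unlikely.** Add $m'=\lceil m/L\rceil$ fresh samples, keeping the normalization $1/p$. Let $\widetilde W$ be their centered form, and let $\widetilde\Lambda$ be the new value of $\Lambda$.

The sum of all $m+m'$ forms is $(1+m'/m)$ times the average of its subsums of size $m$. By convexity,
$$\mathbb E\widetilde\Lambda-\mathbb E\Lambda\le\frac{m'}m\,\mathbb E\Lambda\le C\zeta/L .$$
Conditionally on the first $m$ samples, the mean of $\widetilde\Lambda$ is always at least $\Lambda$. On $\mathcal E$, testing with $b_1$ and $b_2$ shows that it is at least
$$\Lambda-2g+\tfrac12\mathbb E|Y|,\qquad Y=\operatorname{Re}\big(\widetilde W(b_1)-\widetilde W(b_2)\big).$$

The constraint in $\mathcal V'$ gives $\sum_h\rho^h(b_i*b_i)_h=0$. So by (13), $\mathbb EY^2\ge c\sigma^2/L\ge p^{-2}$. The summands of $Y$ are bounded by $C/p$, so $\mathbb EY^4\le C(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge c\sigma/\sqrt L$, which dominates $g$.

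Comparing the two estimates gives
$$\mathbb P(\mathcal E)\le C\,\frac{\zeta/L}{\sigma/\sqrt L}=C\sqrt{\frac{\log n}L}\longrightarrow0 .$$
This proves the third claim. ∎

*Completion of the proof of Theorem 4.* Up to $o(1)$ in norm, $B$ is supported on the indices below $K/2$, and $B'$ on the remaining indices. So the spectrum of $B+\tau B'$ is, up to $o(1)$ and zero eigenvalues, the union of the two spectra.

By Chebyshev's inequality, whp $\|B'\|\le2\sum_h\rho^{2K-2-h}\xi_h/p\le CT$. The condition $m\le c\mu r\kappa^2\log n$, with $c$ small, then gives
$$\tau\|B'\|\le CT/\kappa\le c_1\zeta/2 .$$

Next, $B$ is within $o(1)$ of the compact operator $(\rho^{i+j}+w_{i+j})_{i,j\ge0}$. Decompose this operator along $\mathcal V^\perp\oplus\mathcal V$. By (9), the first diagonal block is the scalar $\|v\|_2^2+O(\zeta)$, and the off-diagonal block has norm $O(\zeta)$. The second diagonal block is $W$ on $\mathcal V$. By (F3) and finite-rank approximation, deleting the off-diagonal block moves the eigenvalues by $O(\zeta^2/T)=o(g)$.

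By Lemma 3, the three eigenvalues of $B+\tau B'$ of largest modulus are therefore whp
$$\|v\|_2^2+O(\zeta),\qquad\lambda_1^++o(g),\qquad-\lambda_1^-+o(g).$$
They are strictly separated in modulus from all the others. One of them is negative, so Lemma 1 gives (3). ∎

## 5 Conclusion

Preconditioning removes $\kappa$ from the convergence rate of HSNLD, but not from its demands on the data. For square matrices with $\kappa\ge r$, the conditions $m\gtrsim\mu r\kappa^2\log n$ and $\alpha\lesssim1/(\mu r\kappa)$ suffice, and neither can be improved in general. A method that does better on our real examples must change the initialization or allow eigenvalues to change sign.

Three questions remain open. Theorem 4 uses $\mu\gtrsim\log n$ and exact real symmetry, and we do not know whether it has a stable version like Theorem 3. Theorem 1 uses resampling, as does the guarantee in [1]. The optimal dependence on $r$ when $\kappa<r$ is also not settled.
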